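# Sharp Bertrand–Cournot Bounds for a Vertically Differentiated Access Duopoly with Decreasing, Monotone-Hazard Tastes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two wireless operators choose their service qualities and then compete in prices (Bertrand) or in quantities (Cournot). Quality is capped, and the cost per subscriber is proportional to it. For uniformly distributed tastes, price competition is known to favor the customers. We determine how small this advantage can become over all taste distributions with a nonincreasing density and a nondecreasing hazard rate. In every pure subgame perfect equilibrium, Bertrand competition lowers the top markup by at least 5.6%, serves at least 25.6% more customers, raises consumer surplus by at least 5.7%, and lowers total profit by at least 13%. It can nevertheless be less efficient than Cournot competition, with a deadweight loss up to about 1.064 times as large. We give the five exact constants and a single distribution that attains them all. The key step is that the low quality always exceeds one half of the high quality, where 1/2 cannot be replaced by 0.505. If either condition on tastes is dropped, consumer surplus can be higher under Cournot competition.

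## I. Introduction and background

### A. Competition in the access market

Galinina et al. [1] model the aerial mmWave access market as a vertically differentiated duopoly. At the initial stage of their game, two licensed-band service providers (LSPs) select qualities and then prices or quantities. With uniform tastes, Bertrand rivals choose qualities in the ratio 4/7, whereas Cournot rivals both choose the maximum. The Bertrand market serves more customers, gives them a larger surplus, and earns a smaller total profit. Other taste distributions are left there for future work.

The comparison balances two effects. Price competition is tougher for given products, but it also drives the products apart. The shape of the taste distribution decides which effect prevails. We ask how far the conclusions of [1] extend, and with what margins.

### B. Game theory for differentiated markets

Quality-then-price competition goes back to [2] and [3]. The ratio 4/7 is due to Choi and Shin [4], and the absence of differentiation under Cournot competition to Bonanno [5]. Motta [6] compared the two games for uniform tastes and convex quality costs, and found higher welfare under price competition. Wauthy [7] showed that the quality ratio changes when uniform tastes are bounded sufficiently far away from zero.

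The closest analytical work on non-uniform tastes is by Benassi, Chirco, and Colombo [8]. They prove that the Bertrand game with an uncovered market has an equilibrium for a family that includes the log-concave distributions. A sequel to [1] treats both games numerically and compares uniform with truncated exponential tastes [9].

For fixed products, the classical Bertrand–Cournot comparison is [10]. Brander and Spencer [11] show that endogenous horizontal differentiation can change it. Demand curvature is used to bound surplus in homogeneous Cournot markets in [12]. To our knowledge, no earlier work gives sharp bounds between the two endogenous-quality equilibria over a nonparametric class of tastes.

### C. Contributions of this work

We study pure equilibria of the initial-stage game of [1]. Let $\mathcal T$ be the class of tastes with a nonincreasing density and a nondecreasing hazard rate.

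1. **Lower bound on quality.** Throughout $\mathcal T$, the Bertrand quality ratio lies strictly between $1/2$ and $7/11$ (Theorem 1).
2. **Sharp market comparison.** We find the worst Bertrand-to-Cournot ratios over $\mathcal T$ for the top markup, demand, consumer surplus, profit, and deadweight loss. One distribution attains all five, and it reverses the welfare ranking of the uniform case (Theorem 2).
3. **Limiting examples.** The bound $1/2$ is within $0.005$ of the best possible, and neither condition defining $\mathcal T$ can be removed (Section V).

## II. System model

### A. Strategies and payoffs

**Assumption 1.** Two LSPs simultaneously choose qualities $s_i\in(0,1]$, and then simultaneously choose prices or quantities. A subscriber costs $\nu s_i$ to serve. A customer with taste $\theta$ buys at most one subscription and obtains $\theta s_i-p_i$, or zero without a purchase.

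We work with the *net taste* $x=\theta-\nu$ and the *markup* $P_i=p_i-\nu s_i$, so that utility equals $xs_i-P_i$. Let $Q(x)$ be the mass of customers whose net taste exceeds $x$. Label the LSPs so that $s_1\ge s_2$, and put $r=s_2/s_1$.

In the Bertrand game, the LSPs choose $P_i\ge0$, and identical offers share the demand equally. In the Cournot game, they choose $q_i\in[0,Q(0))$ and receive
$$P_2=s_2V(q_1+q_2),\qquad P_1=P_2+(s_1-s_2)V(q_1).$$
Here $V=Q^{-1}$ on $(0,Q(0))$, and $V\le0$ at larger arguments. An *equilibrium* of either two-stage game is a pure subgame perfect equilibrium.

### B. Customer preferences

On the nonnegative half-line, net tastes have a density $f$ that is positive exactly on $[0,\bar x)$, where $\bar x\le\infty$. Define
$$m=Q/f,\qquad \varphi(x)=m(x)-x,\qquad R(x)=xQ(x),$$
$$S(x)=\int_x^\infty Q(y)\,dy,\qquad L(x)=\int_0^x yf(y)\,dy .$$

**Assumption 2.** The density is locally Lipschitz on $[0,\bar x)$, and $S(0)<\infty$. The function $\varphi$ is strictly decreasing and has a zero $M$.

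Let $c\in(0,M)$ solve $\varphi(c)=c$, that is, $m(c)=2c$.

The class $\mathcal T$ consists of the distributions for which both $f$ and $m$ are nonincreasing. It includes the uniform, exponential, truncated exponential, half-normal, and decreasing triangular laws. For such a law and $x<y<\bar x$,
$$0\le m(x)-m(y)\le\frac{Q(x)-Q(y)}{f(x)}\le y-x .$$
Thus $m$ is Lipschitz, with $-1\le m'\le0$. Also $m(x)\le\bar x-x$ and $Q(x)\le Q(0)e^{-x/m(0)}$. Hence every law in $\mathcal T$ satisfies Assumption 2. Derivatives of Lipschitz functions are understood almost everywhere.

## III. Equilibria of the two games

### A. General remarks

This section is preparatory. Its conclusions are close to those of [5] and [8], and we prove them under our own hypotheses. Subgame profits scale with $s_1$, so we solve the subgames for $s_1=1$.

We have $R'=f\varphi$ and
$$(\ln f)'=-\frac{1+m'}{m}=-\frac{2+\varphi'}{m}.\tag{1}$$
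On $(0,M)$ this gives
$$(\ln R')'=\frac{x\varphi'}{\varphi m}-\frac2m\le-\frac2m,\qquad
(\ln xR')'\le\frac{\varphi-x}{xm}\le(\ln xf)' .$$
Therefore $R'$ strictly decreases on $[0,M]$, and its inverse is locally Lipschitz at positive values. Moreover,
$$xf\text{ increases on }[0,c],\quad x^2f\text{ increases on }[0,M],\quad xR'\text{ decreases on }[c,M].\tag{2}$$

### B. Bertrand price competition

Equal qualities yield zero profits, by the usual undercutting argument. For $r<1$, define the two points of indifference and two auxiliary variables:
$$a=\frac{P_2}{r},\qquad b=\frac{P_1-P_2}{1-r},\qquad k=\frac r{1-r},\qquad t=ka .$$
LSP 1 can always earn a positive profit, and so can LSP 2 once $P_1>0$. Every price equilibrium therefore has $0<a<b<\bar x$, with profits
$$\pi_1=(1-r)(b+t)Q(b),\qquad \pi_2=ra\,[Q(a)-Q(b)].$$
The first-order conditions are
$$t=\varphi(b),\qquad R'(a)=Q(b)+R'(b).\tag{3}$$

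On $[0,M]$, the function $Q+R'$ strictly decreases from $2Q(0)$ to $Q(M)$. Let $\underline b$ be the point where it equals $Q(0)$. As $b$ runs through $(\underline b,M)$, the solution $a(b)$ of the second equation increases from zero and stays below $b$. Meanwhile $k=\varphi(b)/a(b)$ strictly decreases from $\infty$ to $0$. Thus (3) has exactly one solution for each $r$, and we may use $b$ as the parameter.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $f$ nonincreasing or log-concave. For each $r<1$, (3) gives the unique price equilibrium. The two-stage game has an equilibrium, and its equilibrium qualities are exactly the pairs $(1,r)$ for which $r$ maximizes $\pi_2$.*

*Proof.* If LSP 1 deviates to a markup of at least $a$, it earns $(1-r)(x+t)Q(x)$, where $x$ is the new upper point of indifference. The derivative has the sign of $\varphi(x)-t$, so $x=b$ is optimal. A markup $P<a$ earns $R(P)<R(a)$, and so is worse than the markup $a$.

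If LSP 2 charges $ry$ with $0\le y\le P_1<M$, it earns
$$r\,[R(y)-yQ(b+k(a-y))].$$
Larger markups earn nothing. For nonincreasing $f$, this expression is concave. Indeed, $R$ is concave on $[0,M]$, and the subtracted term is a product of nonnegative, nondecreasing, convex functions. For log-concave $f$, we follow [13] and use Prékopa's theorem that marginals of log-concave functions are log-concave [14]. It makes the demand, and hence the profit, log-concave in $y$. In both cases the first-order condition is sufficient.

Now fix $s_2$. The profit of LSP 1 is
$$s_2\pi_1/r=s_2\,a\max_{x\ge0}(1+x/t)Q(x).$$
Raising $s_1$ raises $a$ and lowers $t$, so it strictly raises this profit. Equal qualities are never an equilibrium. Hence $s_1=1$, and $r$ must maximize $\pi_2$. A maximizer exists because $\pi_2$ is continuous, positive, and tends to zero at both ends of $(0,1)$.

It remains to exclude a move by LSP 1 to a quality of at most $r$. Such a move earns at most $\max\pi_2$. This is less than $\pi_1$, since LSP 1 could already earn more than $\pi_2$ by matching the markup $P_2$. ∎

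### C. Cournot quantity competition

Each LSP can secure a positive profit, so a quantity equilibrium has $q_1,q_2>0$ and $q_1+q_2<Q(0)$. In this subsection only, put $a=V(q_1+q_2)$ and $b=V(q_1)$. The first-order conditions become
$$q_2=af(a),\qquad q_1=Q(b)=R'(a),\qquad r\,(a-\varphi(a))=(1-r)\varphi(b).\tag{4}$$
As $a$ runs through $(0,M)$, the middle equation makes $b$ increase from $0$ to $\bar x$. The last equation therefore has exactly one solution.

**Proposition 2.** *Under Assumptions 1 and 2, the Cournot game has a unique equilibrium. Both qualities equal $1$, and both markups equal $c$.*

*Proof.* Let an LSP supply $q$ out of a total $X<Q(0)$, and put $y=V(X)$. The derivative of $qV(X)$ with respect to $q$ is
$$(1-q/X)\,y+(q/X)(-\varphi(y)).$$
As $q$ grows, both $y$ and $-\varphi(y)$ fall, and weight moves to the smaller of them. Both profits are thus concave in own quantity in this region.

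A deviation that makes $X\ge Q(0)$ gives LSP 2 at most zero, and gives LSP 1 at most $(1-r)qV(q)$. At (4), LSP 1 earns $(1-r)R(b)+raq_1$. If $b\le M$, then $qV(q)\le R(b)$ for $q>q_1$. If $b>M$, concavity of $qV(q)$ and (4) give
$$(1-r)[R(M)-R(b)]\le r(\varphi(a)-a)(Q(M)-q_1)\le r\varphi(a)q_2=raq_1 .$$
The deviation is unprofitable in both cases, so (4) is the unique quantity equilibrium.

At $r=1$ we have $a=c$, and each LSP earns $\pi^C=c^2f(c)$. For $r<1$, we claim that the profits satisfy $\pi_2<\pi^C$ and $\pi_1>r\pi^C$. We use (2) and $\pi_2=ra^2f(a)$.

- If $a\le c$, then $\pi_2<\pi^C$. Also $q_2\le cf(c)$, so LSP 1 secures $\pi^C$ by supplying $cf(c)$.
- If $a>c$, then (4) and $\varphi(b)<\varphi(a)$ give $ra<\varphi(a)$. Hence $\pi_2<aR'(a)\le\pi^C$, and $\pi_1>aR'(a)>ra^2f(a)\ge r\pi^C$.

Thus the lower-quality LSP always gains by matching its rival. At a common quality below $1$, either LSP gains by moving to $1$. At $(1,1)$, no deviation is profitable. ∎

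## IV. Comparing the two games

### A. Quality choice under price competition

Along the Bertrand solutions (3), write $w=m(b)=b+t$ and $u=f(a)/f(b)$. Then
$$u\,(m(a)-a)=w+t,\qquad Q(a)-Q(b)=af(b)(u+k).\tag{5}$$
Since $ra=at/(a+t)$, differentiation with respect to $b$ gives
$$a(\ln\pi_2)'=\frac{ka'}{1+k}+\frac{t'}{k(1+k)}+\frac{1-ua'}{u+k}.$$
Substituting $t'=m'(b)-1$ and collecting terms, we obtain
$$ak(1+k)(\ln\pi_2)'=\frac{k^2-u}{k+u}\,(1+ka')+m'(b).\tag{6}$$
This identity separates the roles of the two hypotheses. The monotone hazard rate gives $m'\le0$, and the monotone density gives $u\ge1$.

**Theorem 1.** *Under Assumption 1 and for tastes in $\mathcal T$, every Bertrand equilibrium satisfies*
$$k^2\ge\frac{f(a)}{f(b)},\qquad \frac12<r<\frac7{11},\qquad a<c<b .$$

*Proof.* By Proposition 1, $b$ is an interior maximizer of the locally Lipschitz function $\pi_2$.

*Lower bound.* If $k^2<u$, then (6) is negative almost everywhere near $b$, which is impossible. Hence $k^2\ge u\ge1$. If $k=1$, then $f$ is constant on $[a,b]$, so $m'=-1$ just to the left of $b$. The first term on the right of (6) tends to zero there, because $a'$ is locally bounded. This again contradicts maximality. Thus $k>1$, that is, $r>1/2$.

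*Upper bound.* By (1) and (5),
$$\ln u\le\ln\frac{Q(a)}{Q(b)}\le\frac{b-a}{w}=1-\frac{a+t}{w},\qquad u\le1+\frac{a+t}{w-a}.\tag{7}$$
If $a+t\ge w/2$, then $u\le\sqrt e<5/3$. Otherwise $a<w/4$, since $a<t$, and again $u\le5/3$.

Put $\mu=-m'(b)\in[0,1]$. Differentiating (3) gives
$$a'=\frac{3-(1-\mu)b/w}{u\,[\,2-(1+m'(a))a/m(a)\,]}\ge\frac{2+\mu}{2u}.$$
The right side of (6) is therefore at least $K(2+\mu)/3-\mu$ whenever $k^2\ge u$, where
$$K=\frac{k^2-u}{2u}\cdot\frac{3k+2u}{k+u}.$$
If $k\ge7/4$, then $K\ge\frac{67}{160}\cdot\frac52>1$. By continuity of $K$, (6) would be positive almost everywhere near $b$. Hence $k<7/4$, that is, $r<7/11$.

*Position of $c$.* If $a\ge c$, then $a\ge m(a)/2\ge w/2$. So $Q(b)\le R'(a)\le Q(a)/2$, and (7) gives the contradiction $\ln2\le1/2$. If $b\le c$, then $t\ge w/2$ and $a>2w/7$. So $Q(a)\ge R'(a)=Q(b)(1+t/w)\ge\frac32Q(b)$, and (7) gives the contradiction $\ln\frac32\le\frac3{14}$. ∎

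### B. The extremal market

For a function $g$, put $\langle g\rangle=rg(a)+(1-r)g(b)$. In the Bertrand outcome, customers above $a$ buy $r$ units of quality at the unit markup $a$. Those above $b$ buy a further $1-r$ units at the unit markup $b$. This gives the Bertrand column of Table I, and Proposition 2 gives the Cournot column. Deadweight loss is measured against serving every positive net taste at quality $1$.

Consider a density that is flat and then exponential:
$$Q_*(x)=\begin{cases}\frac32-x,&0\le x\le\frac12,\\[2pt] e^{1/2-x},&x\ge\frac12.\end{cases}$$
Its total mass is immaterial. It belongs to $\mathcal T$ and has $c=1/2$. Denote its associated functions by $f_*,R_*,S_*,L_*$.

Let $\psi(k)=(3k^2-2)/(4k+2)$, which is increasing and concave for $k>0$. Let $k_0$ be the unique solution of
$$\psi(k)+2\ln k=\tfrac12 .\tag{8}$$
Substitution shows that $1.12046<k_0<1.12047$. Define
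$$t_0=\psi(k_0)\approx0.27251,\qquad a_0=t_0/k_0\approx0.24321,\qquad b_0=1-t_0,$$
$$\langle g\rangle_0=\frac{k_0\,g(a_0)+g(b_0)}{1+k_0}.$$

**Table I. Market indicators and their Bertrand-to-Cournot ratios.**

| Indicator | Bertrand | Cournot | Ratio for uniform tastes | Sharp bound over $\mathcal T$ |
|---|---|---|---|---|
| Top markup | $\langle x\rangle$ | $c$ | $3/4$ | $\le 2/(1+k_0)\approx0.943$ |
| Total demand | $Q(a)$ | $Q(c)$ | $21/16$ | $\ge \frac32-a_0\approx1.257$ |
| Consumer surplus | $\langle S\rangle$ | $S(c)$ | $21/16$ | $\ge\langle S_*\rangle_0\approx1.057$ |
| Total profit | $\langle R\rangle$ | $R(c)$ | $3/4$ | $\le2\langle R_*\rangle_0\approx0.870$ |
| Deadweight loss | $\langle L\rangle$ | $L(c)$ | $3/4$ | $\le8\langle L_*\rangle_0\approx1.064$ |

The uniform column is computed directly from $r=4/7$, $a=1/8$, $b=5/12$, and $c=1/3$. Some closed forms for surplus and profit printed in [1] differ from these values, although the rankings agree.

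**Theorem 2.** *Under Assumption 1, the five bounds in Table I hold for every taste distribution in $\mathcal T$ and every equilibrium. All five are equalities for $Q_*$.*

In particular, every customer served in the Cournot market is strictly better off in the Bertrand market. For $Q_*$, total welfare is nevertheless strictly higher in the Cournot market.

We prove the theorem in the next two subsections and the Appendix.

### C. Locating the equilibrium

Rescale tastes and mass so that $c=1/2$ and $Q(c)=1$. The ratios are unchanged, and $m(c)=f(c)=1$. Monotonicity of $f$ and $m$ gives
$$f\ge1\text{ and }Q\ge Q_*\text{ on }[0,c],\qquad Q\le Q_*\text{ on }[c,\infty).\tag{9}$$
By Theorem 1, $0<a<1/2<b<w\le1$ and $0<t<1/2$. Define
$$d=\int_a^c(1+m')=\tfrac32-a-m(a),\qquad z=\int_c^b(1+m')=2w-t-\tfrac32 .$$
Then $0\le d\le\frac12-a$ and $z\ge0$. Equations (1) and (5) give
$$\frac d{m(a)}\le\ln f(a)\le d,\qquad z\le-\ln f(b)\le\frac zw,\qquad w+t=u\left(\tfrac32-2a-d\right).\tag{10}$$

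We measure the displacement from the extremal market by
$$\delta=k-k_0,\quad \varepsilon=1-w\ge0,\quad \eta=\delta+\varepsilon,\quad \tau=t-t_0,\quad \alpha=a_0-a,\quad \Delta=b_0-b .$$
The relations $t=ka$ and $b=w-t$ become
$$\tau=a_0(\eta-\varepsilon)-k\alpha,\qquad \Delta=\varepsilon+\tau=(1-a_0)\varepsilon+a_0\eta-k\alpha.\tag{11}$$
Put $A=\frac32-2a_0\approx1.01359$. The definitions of $k_0$ and $t_0$ imply
$$1+t_0=k_0^2A,\qquad z=2\ln k_0-\tau-2\varepsilon.\tag{12}$$

**Proposition 3.** *In this normalization, every Bertrand equilibrium satisfies $0\le d\le\frac83\eta$ and $k\alpha\ge0.09\,\eta$.*

*Proof.* Insert $u\le k^2$ into the last equation of (10). Since $k>1$ and $\psi$ is concave,
$$t\le\psi(k)+\frac{\varepsilon-k^2d}{1+2k}\le t_0+\psi'(k_0)\delta+\frac{\varepsilon-d}{3}.$$
Since $m(a)\le3/2$, (10) also gives $z+\frac23d\le\ln u\le2\ln k$. By (12) and concavity of the logarithm,
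$$\tfrac23d\le\frac{2\delta}{k_0}+\tau+2\varepsilon .$$
Together these yield $d\le\Lambda\delta+\frac73\varepsilon$, where $\Lambda=\psi'(k_0)+2/k_0\approx2.654$. As $\frac73<\Lambda<\frac83$, we obtain $0\le d\le\Lambda\eta\le\frac83\eta$.

For the second claim, let $H(w,t)=\ln(w+t)+(t+\frac32)/w$. By (8) and (12), $H(1,t_0)=2+\ln A$. The bound $\ln u\le d+z/w$ from (10) then gives
$$H(w,t)-H(1,t_0)\le d+\ln\frac{A+2\alpha-d}{A}\le\frac{2\alpha}{A}+0.014\,d .$$
We have $\partial_wH\le-1/2$ for $w\le1$, and $\partial_tH(1,t)\in[5/3,2]$ for $t\in[0,1/2]$. The left side is therefore at least $\varepsilon/2+\xi\tau$ for some $\xi\in[5/3,2]$. Using (11),
$$\left(\frac2A+\xi k\right)\alpha\ge\xi a_0\eta+\left(\tfrac12-\xi a_0\right)\varepsilon-0.014\,d\ge0.36\,\eta .$$
Here we used $0.405<\xi a_0<1/2$ and $d\le\frac83\eta$. Thus $\alpha\ge0$, and $2/A+\xi k\le4k$ finishes the proof. ∎

### D. Proof of Theorem 2

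Let $g$ be convex and differentiable on $[0,1]$. Its tangents at $a_0$ and $b_0$, together with (11), give
$$\begin{aligned}(1+k)\big(\langle g\rangle-\langle g\rangle_0\big)&\ge\delta\big(g(a_0)-\langle g\rangle_0\big)-k\alpha g'(a_0)-\Delta g'(b_0)\\&=E\eta+(C-E)\varepsilon+Bk\alpha,\end{aligned}\tag{13}$$
where
$$C=-g'(b_0),\qquad B=g'(b_0)-g'(a_0),\qquad E=g(a_0)-\langle g\rangle_0+a_0C .$$
We apply this to the three convex functions in Table II.

**Table II. Coefficients in (13), rounded to three decimals.**

| $g$ | $E$ | $C$ | $B$ |
|---|---|---|---|
| $-x$ | 0.472 | 1 | 0 |
| $S_*$ | 0.426 | 0.797 | 0.460 |
| $-R_*$ | 0.182 | 0.217 | 0.797 |

In each row $0<E<C$ and $B\ge0$. By Proposition 3, every term in the last line of (13) is nonnegative.

*1) Top markup.* The first row gives $\langle x\rangle\le\langle x\rangle_0=1/(1+k_0)$, while $c=1/2$.

*2) Total demand.* By (9) and $\alpha\ge0$, we have $Q(a)\ge\frac32-a\ge\frac32-a_0$.

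*3) Consumer surplus.* By (9) and the second row,
$$\langle S\rangle-S(c)=r\int_a^cQ-(1-r)\int_c^bQ\ge\langle S_*\rangle-1\ge\langle S_*\rangle_0-1>0 .$$
Dividing by $S(c)\le1$ proves the bound.

*4) Total profit.* By (9), $R(b)\le R_*(b)$. Put $y=\frac12-a$. By (10),
$$Q(a)=f(a)m(a)\le e^d(1+y-d)=1+y+\int_0^de^v(y-v)\,dv\le Q_*(a)+yd ,$$
because the integrand is decreasing. Since $ay\le1/16$, it follows that $R(a)\le R_*(a)+d/16$. Using $\delta\le\eta$ and $d\le\min(\frac12,\frac83\eta)$, we get
$$\frac{kd}{16}\le\frac{k_0d+\eta/2}{16}\le0.22\,\eta .$$
The third row now gives
$$(1+k)\big(\langle R_*\rangle_0-\langle R\rangle\big)\ge(0.181+0.796\cdot0.09-0.22)\,\eta\ge0 .$$
Finally, $R(c)=1/2$.

*5) Deadweight loss.* This bound needs a further estimate, which is given in the Appendix.

*6) Attainment.* For $Q_*$, Theorem 1 places every equilibrium at $a<1/2<b$. There $w=1$, $d=0$, $m'(b)=0$, and $u=e^{1/2-t}$. Equation (6) forces $k^2=u$, and (10) then gives $t=\psi(k)$. Hence $k$ solves (8), so $(k,a,b)=(k_0,a_0,b_0)$. All five bounds are equalities. ∎

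## V. Limits of the comparison

Each example below satisfies the hypotheses of Propositions 1 and 2, so both games have equilibria.

### A. The quality bound is nearly exact

Let $Q(x)=1-x$ on $[0,5/12]$, and continue it with $m=7/12$. This law lies in $\mathcal T$ and has $c=1/3$.

**Proposition 4.** *For this law, every Bertrand equilibrium has $r<0.505$.*

*Proof.* For $b<5/12$, (3) gives $a=(3b-1)/2$, $t=1-2b$, and $k>4/3$. The right side of (6) is $(k-1)(1+3k/2)-1>0$. It is also positive just to the right of $5/12$, where $m'=0$ and $k^2>u$. Every maximizer thus has $b>5/12$ and $k^2=u$.

Since $a<c$, (5) and the form of the density give
$$t=\frac{k^2-7/12}{1+2k},\qquad 2\ln k=\frac{12}{7}\left(\frac16-t\right).$$
If $k\ge1.02$, the first equation gives $t>0.15$, and the second gives $2\ln k<1/35<2\ln1.02$. This is a contradiction, so $k<1.02$ and $r<0.505$. ∎

### B. Dropping the monotone hazard rate

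Let $Q(x)=(1+\gamma x)^{-1/\gamma}$ with $0<\gamma<1$. The density is decreasing, the mean is finite, $\varphi(x)=1-(1-\gamma)x$, and $c=1/(2-\gamma)<1$.

**Proposition 5.** *For $\gamma$ sufficiently close to $1$, every Bertrand equilibrium has a higher top markup, lower demand, lower consumer surplus, and higher total profit than the Cournot equilibrium.*

*Proof.* Parametrize (3) by $a$. As $\gamma\to1$, we have $Q(M)\to0$, so the range of $a$ eventually contains $(0,2]$. Also $Q\to(1+x)^{-1}$, $R'\to(1+x)^{-2}$, and $\varphi\to1$ locally uniformly. With $v=1/(1+a)$, the limit of (3) is $t=1$ and $v^2=Q(b)+Q(b)^2$. Hence, uniformly for $a\in(0,2]$,
$$\pi_2\to(1-v)\left(v+\tfrac12-\sqrt{v^2+\tfrac14}\right).$$
Both factors are positive and concave on $(0,1)$, so the limit is log-concave in $v$. Its derivative at $v=1/2$ is $-(1-2^{-1/2})/2<0$. Its maximum over $a\le1$ is therefore strictly below its value at some $a\in(1,2)$.

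For $\gamma$ near $1$, every equilibrium thus has $c<1<a<b<M$. The four conclusions follow from the formulas in Table I, since $Q$ and $S$ decrease and $R$ increases on $[0,M]$. ∎

### C. Dropping the monotone density

Let $f(x)=e^{x-N}$ on $[0,N)$, so that $Q(x)=1-e^{x-N}$. This density is log-concave and has an increasing hazard rate. As with the narrow uniform supports in [7], tastes are concentrated far from zero.

**Proposition 6.** *For all sufficiently large $N$, every Bertrand equilibrium has a higher top markup and lower consumer surplus than the Cournot equilibrium.*

*Proof.* Equations (3) and the definition of $c$ give
$$t=1-(1+a)e^{a-b}\in(0,1),\qquad e^{N-b}=1+b+t,\qquad e^{N-c}=1+2c .$$
Thus $b=N-\ln N+o(1)$ and $b-c\to\ln2$, uniformly in $r$. Let $b_1$ solve $\varphi(b_1)=1$. Since $\varphi'\le-1$, we have $0<b-b_1\le1-t$.

Fix $0<\rho<\rho'<1$. For large $N$, the value $a=\rho'N$ is attainable, because $R'(\rho'N)>Q(M)$. Uniformly for $a\le\rho'N$, the quantities $1-t$, $b-b_1$, and $e^{a-b}$ are exponentially small in $N$. Therefore
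$$\pi_2=e^{b_1-N}\,\frac a{1+a}\,\big(1+o(1/N)\big).$$
The value of $a/(1+a)$ at $\rho'N$ exceeds its values on $[0,\rho N]$ by at least a positive multiple of $1/N$. So every maximizer has $a>\rho N$ for large $N$. Since $\rho$ is arbitrary, $a/N\to1$ in equilibrium.

It follows that $r(b-a)\le(b-a)/a\to0$. Since $Q\to1$ uniformly on $[c,b]$,
$$\langle x\rangle-c\to\ln2,\qquad \langle S\rangle-S(c)=r\int_a^bQ-\int_c^bQ\to-\ln2 .\qquad∎$$

## VI. Summary and conclusions

The rankings of demand, consumer surplus, and profit reported in [1] hold for all tastes with a nonincreasing density and a nondecreasing hazard rate. Their margins can be much smaller than the uniform case suggests. The gain in consumer surplus falls from 31.25% to about 5.7%, and a 25% reduction in deadweight loss turns into an increase of about 6.4%. A single density, flat up to the Cournot markup and exponential beyond it, is the worst case for all five indicators.

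We have not determined the exact range of the quality ratio. Its infimum over $\mathcal T$ lies in $[0.5,0.505)$, and we do not claim that $7/11$ is sharp. Mixed equilibria and the dynamic stage of [1] are not treated here.

## Appendix

We prove the deadweight loss bound in the notation of Section IV-C. Note that $z\ge0$ implies $\varepsilon\le1/4$.

### A. Upper point of indifference

By (10) and $m(a)\ge1$,
$$R'(a)\ge\left(1+\frac d{m(a)}\right)(m(a)-a)\ge A+2\alpha-ad\ge(A+2\alpha)(1-ad).$$
For $0\le\alpha\le a_0$, concavity and $k<7/4$ give $\ln(1+2\alpha/A)\ge1.6\alpha\ge0.9k\alpha$. Since $ad\le1/16$, Proposition 3 gives $\ln(1-ad)\ge-\frac{16}{15}a_0d\ge-0.7\eta$.

In the other direction, $R'(a)=f(b)(w+t)\le e^{-z}(w+t)$. Combining these bounds with (12),
$$0.9k\alpha-0.7\eta\le\ln\frac{R'(a)}{A}\le\tau+2\varepsilon+\frac{\tau-\varepsilon}{1+t_0}.$$
Put $\beta=1/(1+t_0)\approx0.78585$. Eliminating $\tau$ and $k\alpha$ by (11) yields
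$$(1.9+\beta)\Delta\ge\big(2\beta-1+0.9(1-a_0)\big)\varepsilon-(0.7-0.9a_0)\eta .$$
Consequently,
$$\Delta\ge0.45\,\varepsilon-0.18\,\eta.\tag{14}$$

### B. Deadweight loss

On $[0,c]$ we have $f\ge f_*$, so $L(c)\ge1/8$. On $[c,b]$, (1) gives
$$-\ln f(x)\ge\int_c^x(1+m')\ge x-\tfrac12-\varepsilon,$$
that is, $f\le e^\varepsilon f_*$. Hence
$$(1+k)\big(\langle L\rangle-L(c)\big)\le J:=k\big(L_*(a)-\tfrac18\big)+e^\varepsilon\big(L_*(b)-\tfrac18\big).$$

By the mean value theorem, $e^\varepsilon(L_*(b_0)-L_*(b))=\ell\Delta$, where $\ell=e^\varepsilon xe^{1/2-x}$ for some $x\in[\frac12,1]$. Thus $0.5\le\ell\le0.78$. Expanding around the extremal market,
$$\begin{aligned}(1+k)\big(\langle L_*\rangle_0-\tfrac18\big)-J={}&\delta\big(\langle L_*\rangle_0-L_*(a_0)\big)+k\alpha\,\frac{a_0+a}{2}\\&+\ell\Delta-(e^\varepsilon-1)\big(L_*(b_0)-\tfrac18\big).\end{aligned}$$
Here $\langle L_*\rangle_0-L_*(a_0)\approx0.10348$ and $L_*(b_0)-\frac18\approx0.12400$. Also $(a_0+a)/2\ge0.12$ and $e^\varepsilon-1\le1.14\,\varepsilon$. By (11) and (14), the right side is at least
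$$\begin{aligned}0.103\eta-0.246\varepsilon+0.12k\alpha+\ell\Delta&\ge0.132\eta-0.156\varepsilon+(\ell-0.12)\Delta\\&\ge(0.132-0.66\cdot0.18)\eta+(0.38\cdot0.45-0.156)\varepsilon\ge0 .\end{aligned}$$
Therefore $\langle L\rangle-L(c)\le\langle L_*\rangle_0-\frac18$. The right side is positive and $L(c)\ge1/8$, so $\langle L\rangle/L(c)\le8\langle L_*\rangle_0$. ∎
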